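\documentclass{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,booktabs,enumitem}
\usepackage[hidelinks]{hyperref}
\newcommand{\Prob}{\mathbb{P}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\cD}{\mathcal{D}}
\newcommand{\pa}{\mathrm{pa}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\bi}{\leftrightarrow}
\newcommand{\Bounds}{\textup{\textsc{Bounds}}}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\setlist{itemsep=1pt,topsep=2pt}

\title{Sharp Bounds on Probabilities of Causation\\ in Every Causal Diagram: A Trichotomy}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
For one treatment and one outcome, Shu and Li proved that the sharp bounds on
probabilities of causation (PoCs) have a closed form, however many values the two
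variables take. We determine what happens in every other causal diagram, with any pattern
of hidden confounding. Given the observational and experimental data, computing the sharp
bounds is in NC, or P-complete, or NP-hard, and a short graphical test tells which.
When confounding is unrestricted we can say more. The first class has a closed form. The
second begins with two simultaneous treatments: its bounds solve a flow program of cubic
size, but no formula of the known kind expresses them, whatever its length. In the third
class it is NP-hard to tell whether PNS is identified or its Fr\'echet bounds are almost
sharp.
\end{abstract}

\section{Introduction}

A physician may ask whether a patient who recovered on two drugs would have recovered on
either one alone. A court may ask whether an exposure caused an illness, knowing that it
acts only through a measured intermediate. Both questions concern probabilities of
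causation (PoCs) \cite{pearl}, and both involve more than two variables. What is known
about those variables is recorded in a causal diagram, and one wants the narrowest bounds
that the diagram and the data allow.

For two variables the answer is known. Tian and Pearl \cite{tian} solved the binary case
with Balke's linear program \cite{balke}. Multi-valued bounds followed in
\cite{lipearl,swl}, and Shu and Li \cite{shuli} proved those of \cite{swl} sharp in every
dimension. Their theorem replaces a program with $n^{n+1}$ variables by a short formula.
They name extra information, such as covariates, as the next step; valid bounds with
covariates and mediators appear in \cite{sll}.

In a general diagram the sharp bounds solve a polynomial program \cite{zhang}. Much is
known about when this program is linear \cite{sachs,rossetto,bellot} and how to prune it
\cite{shridharan}. A linear program over response types is still exponentially large,
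however, so linearity does not say whether the bounds can be computed efficiently.
NP-hardness is known when the diagram grows \cite{zaffalon}, and the instrumental model
needs exponentially many inequalities \cite{boushehrian}. Counting terms does not settle
the matter either, since the Shu--Li bound has exponentially many terms and is evaluated by
sorting. We fix an arbitrary diagram, let the numbers of values grow as in \cite{shuli},
and classify the resulting problem.

\paragraph{Contributions.}
\begin{itemize}[leftmargin=*]
\item We prove a trichotomy for all causal diagrams, with no limit on the number of hidden
causes or on how they overlap (Theorem~\ref{thm:unified}). In both tractable classes,
Balke's program reduces to one whose size is cubic in that of the observational table.
\item Under unrestricted confounding we find where closed forms end. Two simultaneous
treatments already make the bounds P-complete. With no complexity assumption, we show that
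a formula for them must divide by exponentially large primes
(Theorem~\ref{thm:main}(b)).
\item Under unrestricted confounding, every intractable diagram is intractable for
ordinary PNS, with a gap that approaches the whole Fr\'echet interval
(Theorem~\ref{thm:main}(c)).
\end{itemize}

Section~\ref{sec:main} treats unrestricted confounding, the setting of \cite{shuli}.
Section~\ref{sec:unified} covers all diagrams in one theorem.

\section{Preliminaries}

A \emph{causal diagram} $\cD$ has a finite vertex set $\mathbf V$, acyclic directed edges,
and bidirected edges. Two vertices joined by $\bi$ are \emph{confounded}. A
\emph{district} is a connected component of the bidirected edges, and a \emph{root} is a
vertex $V$ whose parent set $\pa(V)$ is empty. Confounding is \emph{unrestricted} if all
pairs are confounded. Each variable has a finite domain with at least two values, and $N$
is the number of joint values.

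A \emph{model} of $\cD$ has independent latent variables, one for each bidirected clique,
singletons included. The latents of the cliques containing $V$ determine a
\emph{response} $F_V$, which maps values of $\pa(V)$ to values of $V$ and may ignore
arguments. Thus two disjoint sets of vertices with no bidirected edge between them have
independent responses. For a joint value $v$ we abbreviate $F_V(v_{\pa(V)})$ to $F_V(v)$.
An intervention $x$ on a set $\mathbf X$ has the \emph{table}
\begin{equation}\label{eq:table}
P_x(v)=\Prob\big(F_V(v)=v_V\text{ for all }V\notin\mathbf X\big),\qquad v_{\mathbf X}=x.
\end{equation}
The empty intervention gives the observational table. A model is \emph{compatible} if it
reproduces the given tables.

\begin{definition}[Probabilities of causation]
An \emph{atom} is an event $Y_x=y$, for a variable $Y$ and an intervention $x$. A PoC is
$\theta=\Prob(S,G)$, where $S$ is a conjunction of atoms and $G$ is a factual event, given
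as a set of joint values. Its \emph{sharp bounds} $L$ and $U$ are its infimum and supremum
over compatible models.
\end{definition}

For two variables this is the unified form of \cite{shuli}. It includes
$\mathrm{PNS}=\Prob(Y_x=1,Y_{x'}=0)$, and it gives PN and PS after division by the observed
$\Prob(G)$. We use the theorem of Shu and Li on $\mathrm{PNS}(k)$ with $k=n$, stated for
events and rescaled to total mass $c$.

\begin{theorem}[Shu and Li \cite{shuli}]\label{thm:sl}
Split a nonatomic space of mass $c$ into $n\ge2$ columns of masses $c_\ell$. Fix
$\beta_\ell\in[0,c_\ell]$ and $d_\ell\in[0,c-c_\ell]$, and put $s_\ell=c-c_\ell-d_\ell$.
Over all events $A_1,\dots,A_n$ such that $A_\ell$ has mass $\beta_\ell$ inside column
$\ell$ and $d_\ell$ outside it, the least and greatest masses of $\bigcap_\ell A_\ell$ are
\begin{align*}
\mathrm{lo}(\beta,s)&=\max\Big\{0,\ \textstyle\sum_\ell(\beta_\ell-s_\ell),\
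 \max_i\big(\beta_i-\sum_{\ell\ne i}s_\ell\big)\Big\},\\
\mathrm{up}(\beta,d)&=\min\Big\{\textstyle\sum_\ell\beta_\ell,\
 \min_\ell(\beta_\ell+d_\ell),\ \min_{|I|\ge2}\frac1{|I|-1}\sum_{\ell\in I}d_\ell\Big\}.
\end{align*}
\end{theorem}

NC is the class of problems solvable in polylogarithmic time by polynomially many
processors. It contains sorting and sums of rationals, and it contains no P-complete
problem unless $\mathrm{NC}=\mathrm P$. We use the P-completeness of circuit evaluation
\cite{ladner}, and the NP-hardness of $q$-colouring for fixed $q\ge3$, Max-Cut, Partition
and Balanced Complete Bipartite Subgraph \cite{gj}.

\section{Notation and Definition}

For a fixed diagram $\cD$, the input to $\Bounds(\cD)$ consists of the domains, a PoC, and
all the tables. The tables are rational and are promised to come from a model of $\cD$. The
task is to compute $L$ and $U$. P-completeness refers to comparing a bound with a given
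rational, and NP-hardness to computing polynomially many digits. We write
$[n]=\{1,\dots,n\}$.

\begin{definition}\label{def:tame}
A diagram is \emph{nested} if its parent sets are totally ordered by inclusion. A
\emph{v-structure} is a triple $X\to Y\leftarrow X'$ with no directed edge between $X$ and
$X'$. A diagram is \emph{tame} if it is nested and has a district $D$ such that
\begin{enumerate}[label=\textup{(T\arabic*)}]
\item every non-root lies in $D$ and is confounded with every other vertex of $D$;
\item the vertices outside $D$ are childless, except possibly for one vertex $W$, which is
then a parent of every non-root.
\end{enumerate}
\end{definition}

The vertex $W$ plays the part of a randomised treatment. Nested graphs are the interval
orders \cite{fishburn}: each variable can be given a period of time so that $X\to Y$
exactly when the period of $X$ ends before that of $Y$ begins. Under unrestricted
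confounding, tame and nested mean the same.

Inclusion--exclusion in \eqref{eq:table}, as in \cite{kang}, gives a fact that we use
throughout:
\begin{equation}\tag{$\star$}\label{eq:star}
\text{the tables determine, and are determined by, the laws of }
\big(\one\{F_V(v)=v_V\}\big)_{V}\text{ for all }v.
\end{equation}

\paragraph{The two programs.} Let $\cD$ be tame and put $O=\mathbf V\setminus D$. If there
is no vertex $W$, add a dummy one with a single value. Atoms about a root, or about a
variable that they set, can be absorbed into $G$. Interventions on childless variables can
then be dropped. Let $\phi$ indicate that all atoms that set $W$ hold. Let $\psi_w$
indicate that all other atoms hold once $W=w$ is added to their interventions, and let
$D_w$ be the value of $D$ under the intervention $W=w$. All three are functions of
$F_D=(F_V)_{V\in D}$. The law of $O$ is observed, so
$g(w,d):=\Prob(W=w,\ (O,d)\in G)$ is known. Since $O$ and $F_D$ are independent,
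\begin{align}
\theta&=\E\Big[\phi\textstyle\sum_w\psi_w\,g(w,D_w)\Big],\label{eq:obj}\\
P_x(v)&=\Prob\big(O\setminus\mathbf X=v_{O\setminus\mathbf X}\big)\,
\Prob\big(F_V(v)=v_V\text{ for all }V\in D\setminus\mathbf X\big).\label{eq:con}
\end{align}
\emph{Balke's program} optimises \eqref{eq:obj} over all laws of $F_D$ that satisfy
\eqref{eq:con}.

\begin{lemma}[Reduction]\label{lem:red}
If $\cD$ is tame, every law of $F_D$ satisfying \eqref{eq:con} comes from a compatible
model. Moreover, $L$ and $U$ are the optima of a flow program with linear side constraints
and $O(N^3)$ variables. Hence $\Bounds(\cD)$ is solvable in polynomial time.
\end{lemma}

\begin{proof}
\emph{Step 1 (realising a law).} Take any compatible model and keep its latents and its
root mechanisms. By (T1), adding all non-roots to a clique inside $D$ gives a clique. So we
may let the non-roots read every latent of $D$, and thereby the roots of $D$. The
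observational constraints in \eqref{eq:con} give these roots the same law under the
proposed law of $F_D$. One more latent, shared by the non-roots, draws their responses from
the proposed conditional law given the roots.

\emph{Step 2 (responses as sequences).} Order $D\cup\{W\}$ so that $W$ comes first and
every parent set is an initial segment. List its joint values lexicographically as
$v^1,\dots,v^K$, where $K\le N$, and put $f_i=(F_V(v^i))_{V\in D}$. The steps that share a
value of $\pa(V)$ are consecutive. Hence the values of $F_D$ correspond bijectively to the
sequences in which $f_i$ and $f_{i+1}$ agree at $V$ whenever $v^i$ and $v^{i+1}$ agree on
$\pa(V)$. Call the steps with $v^i_W=w$ \emph{block} $w$.

Step $i$ \emph{refutes} the atom $Y_x=y$ if $v^i$ agrees with $x$, agrees with $f_i$ on
the variables of $D$ that $x$ does not set, and has $v^i_Y\ne y$. Then $\phi=1$ exactly
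when no step refutes an atom that sets $W$, and $\psi_w=1$ exactly when no step of block
$w$ refutes another atom. Also $D_w=v^i_D$ at the unique step of block $w$ with
$f_i=v^i_D$.

\emph{Step 3 (sequences as paths).} We use the standard passage from a dynamic program to
a flow \cite{martin}. A node in layer $i$ consists of $f_i$ and four bits. Two bits guess
$\phi$ and the current $\psi_w$; the first is constant along a path and the second within a
block. The other two record whether an atom that sets $W$ has been refuted so far, and
whether another atom has been refuted so far in this block. Arcs enforce these rules and
the rule of Step~2. We delete the nodes with a wrong guess of $\psi_w$ at the end of block
$w$, and those with a wrong guess of $\phi$ in the last layer.

Source--sink paths now correspond bijectively to values of $F_D$. Every law gives a unit
flow, and every unit flow decomposes into a law on paths. Both \eqref{eq:obj} and
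\eqref{eq:con} are linear in the flow through the nodes. There are at most $N$ layers of
at most $16N$ nodes.
\end{proof}

The constant in $O(N^3)$ does not depend on the diagram. The proof also works when only
some experiments are available, provided that the observational table is.

\paragraph{Conventions for reductions.} We specify tables by describing a model. A variable
that is not mentioned is \emph{idle}: its response is identically $0$ and the other
variables ignore it. A \emph{switch} also has response identically $0$, but other variables
read its value when it is set. By \eqref{eq:star}, both kinds have response $0$ almost
surely in every compatible model. Unspecified values of a response are constant.

\section{Main results}\label{sec:main}

\subsection{Problem Statement}

\begin{theorem}\label{thm:main}
Let $\cD$ have unrestricted confounding.
\begin{enumerate}[label=\textup{(\alph*)}]
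\item If $\cD$ is nested and has no v-structure, the sharp bounds have the closed form
\eqref{eq:rec}, and $\Bounds(\cD)$ is in NC.
\item If $\cD$ is nested and has a v-structure, $\Bounds(\cD)$ is P-complete. Moreover, for
every $n$ and every prime $p$ with $n<p\le2^{\lfloor(n-1)/5\rfloor}$, there is an instance
with domains of size at most $n$ in which $p$ divides the reduced denominator of $U$ but
that of no table entry.
\item If $\cD$ is not nested, then for every $\varepsilon>0$ it is NP-hard to distinguish
$L=U=0$ from $L=0$, $U\ge\frac12-\varepsilon$. This holds for a PNS with a binary outcome
and Fr\'echet bounds $[0,\frac12]$.
\end{enumerate}
\end{theorem}

Theorem~\ref{thm:sl} and \eqref{eq:rec} use sums, differences, minima, maxima and division
by integers below the largest domain size. By (b), these operations cannot express the
bounds for two simultaneous treatments, even in a formula of unlimited length.

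\subsection{The closed form proof}\label{sec:closed}

We apply Theorem~\ref{thm:sl} along a tree and glue the resulting laws in the manner of
\cite{vorobev}. Let $\cD$ be nested with no v-structure. The vertices with children form
the largest parent set, so any two of them are joined by a directed edge. List them as
$X_1,\dots,X_m$ with $\pa(X_j)=\{X_1,\dots,X_{j-1}\}$. By nestedness every parent set is an
initial segment of this list. Let $\mathbf Y_j$ be the tuple, possibly empty, of childless
vertices with parent set $\{X_1,\dots,X_j\}$.

A \emph{history} is a tuple $u=(x_1,\dots,x_j)$ with $0\le j\le m$; it is \emph{full} if
$j=m$. Write $X(u)=F_{X_{j+1}}(u)$ and $Y(u)=F_{\mathbf Y_j}(u)$, and let $u_i$ be the
prefix of length $i$. The \emph{record} of $u$ is
\[
r(u)=\big(Y(u_0),I_1,Y(u_1),\dots,I_j,Y(u_j)\big),\qquad I_i=\one\{X(u_{i-1})=x_i\}.
\]
Fix $T\subseteq[j]$. The probability that $I_i=1$ for all $i\in T$ and that the $Y(u_i)$
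take given values is a margin of the table that sets $X_i=x_i$ for $i\in[j]\setminus T$. So
inclusion--exclusion gives $\pi(u,r):=\Prob(r(u)=r)$ as a signed sum of table entries.
Conversely, the laws of the records of full histories determine the tables.

Under an intervention, $(X_1,\dots,X_m)$ equals the full history $u$ exactly when $u$
agrees with the intervention and $I_i=1$ for each $X_i$ that is not set. The pair
$(u,r(u))$ then gives the values of all variables. Call a record of $u$ \emph{bad} if it
shows in this way that an atom fails or that $G$ fails. Then $S\cap G$ is the event that no
full history has a bad record.

For full $u$, let $L(u,r)=U(u,r)$ be $0$ if $r$ is bad and $\pi(u,r)$ otherwise. For any
other $u$, each value $\ell$ of the next variable and each $e\in\{0,1\}$, put
$U^e_\ell=\sum_yU(u\ell,(r,e,y))$, and define $L^e_\ell$ and $\pi^e_\ell$ in the same way.
The closed form is
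\begin{equation}\label{eq:rec}
\begin{aligned}
L(u,r)&:=\mathrm{lo}(L^1,\pi^0-L^0),&\qquad L&=\textstyle\sum_rL(\varnothing,r),\\
U(u,r)&:=\mathrm{up}(U^1,U^0),& U&=\textstyle\sum_rU(\varnothing,r).
\end{aligned}
\end{equation}

\emph{Soundness.} Let $A(u)$ be the event that no full extension of $u$ has a bad record.
We claim that $L(u,r)\le\Prob(A(u),r(u)=r)\le U(u,r)$ in every compatible model. This is
clear for full $u$. Otherwise apply Theorem~\ref{thm:sl} inside $\{r(u)=r\}$, with columns
$\{X(u)=\ell\}$ and events $A(u\ell)$. For fixed column masses both bounds are
nondecreasing in $(\beta,d)$, so the claim follows by induction.

\emph{Attainability.} For each $(u,r)$ of positive probability we construct a conditional
law of $X(u)$ and of all responses at proper extensions of $u$. It will give every later
record its correct conditional law, and give $A(u)$ probability $U(u,r)/\pi(u,r)$. For full
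$u$ there is nothing to construct. Otherwise, mixing the laws for $(u\ell,(r,e,y))$ over
$y$ gives a law $\mu^e_\ell$ of the responses at $u\ell$ and its extensions, under which
$A(u\ell)$ has probability $U^e_\ell/\pi^e_\ell$. Draw the column $X(u)$ and the events
$A_\ell$ from a maximiser in Theorem~\ref{thm:sl} with $c_\ell=\pi^1_\ell$, $\beta=U^1$ and
$d=U^0$. Then, separately for each $\ell$, put $e=\one\{X(u)=\ell\}$ and draw from
$\mu^e_\ell$, conditioned on $A(u\ell)$ if $A_\ell$ occurred and on its complement if not.
Given $e$, this draw has law $\mu^e_\ell$, and $A(u)=\bigcap_\ell A_\ell$. This completes
the induction. Mixing over $r(\varnothing)$ gives a compatible model that attains the upper
bound. Using minimisers gives the lower bound.

The recursion has bounded depth and polynomially many terms $(u,r)$, and the minimum over
$I$ in $\mathrm{up}$ is found by sorting. This proves (a).

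\subsection{The v-structure proof}\label{sec:collider}

Membership in P is Lemma~\ref{lem:red}. The rest of (b) comes from one packing program. Its
use is inspired by the universality of three-way transportation problems \cite{deloera}.

\subsubsection{A packing program}

For an $n\times n$ array $\xi$ with total $|\xi|$, row sums $r_a$ and column sums $c_b$,
put
\[
(M\xi)_{ab}:=\sum_{a'\ne a,\ b'\ne b}\xi_{a'b'}=|\xi|-r_a-c_b+\xi_{ab}.
\]

\begin{lemma}\label{lem:pack}
Let $X\to Y\leftarrow X'$ be a v-structure with $X\bi Y\bi X'$. For all $n\ge2$ and
$\beta,\delta\in[0,n^{-2}]^{n\times n}$ there is an instance with
\begin{equation}\label{eq:pack}
U=\max\{\,|\xi|:\ 0\le\xi\le\beta,\ M\xi\le\delta\,\}.
\end{equation}
Its table entries are integer combinations of $n^{-2}$ and the entries of $\beta$ and
$\delta$.
\end{lemma}

\begin{proof}
Let $X,X'$ be independent and uniform on $[n]$. Let $Y$ be binary, and write $Y_{ab}$ for
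$Y_{X=a,X'=b}$. Let $\{Y_{ab}=1\}$ have mass $\beta_{ab}$ in $\{X=a,X'=b\}$, have mass
$\delta_{ab}$ in $\{X\ne a,X'\ne b\}$, and contain the rest of the space. By
\eqref{eq:star}, these masses fix the tables and are shared by all compatible models. Take
$S=\bigcap_{a,b}\{Y_{ab}=1\}$, with no factual condition. In any compatible model,
$\xi_{ab}=\Prob(S,X=a,X'=b)$ is feasible for \eqref{eq:pack}. Conversely, given a feasible
$\xi$, choose an event with mass $\xi_{ab}$ in each cell. The constraints allow us to
enlarge it to each event $\{Y_{ab}=1\}$ separately, and then $\theta\ge|\xi|$.
\end{proof}

The program is homogeneous, so after rescaling we may use any $\beta,\delta\ge0$.

\subsubsection{Encoding linear systems}

A \emph{three-term system} asks for $z\ge0$ satisfying equations $z_i+z_j+z_k=h$, each with
three distinct unknowns and $h\in\{0,1\}$. Every unknown occurs, so $z\le1$. Solvability is
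P-hard, by the usual encoding of a circuit of AND and NOT gates. The equation
$o_1+o_2+o_3=0$ provides zeros. Each wire $z$ gets a negation through $z+\bar z+o_1=1$, and
$z+o_1+o_2=h$ fixes the inputs and the output. For a gate $g=z\wedge z'$ we use new
unknowns $p_1,p_2,p_3$ and
\[
g+p_1+\bar z=1,\qquad g+p_2+\bar z'=1,\qquad z+p_2+p_3=1,
\]
which say that $z+z'-1\le g\le\min(z,z')$.

Given a system, list each equation in its three cyclic orders, and let $E$ be the length of
the list. Give each listed equation $z_i+z_j+z_k=h$ its own $3\times3$ diagonal block. Label
its rows, and also its columns, by $i,j,k$. Give the rows offsets $\rho=(2-h,0,0)$ and the
columns offsets $\kappa=(h,1,1)$. Put $\beta=1$ in the cells $(1,2),(1,3),(2,1),(3,1)$ of
each block and $\beta=0$ elsewhere. Put $\delta_{ab}=2E-\rho_a-\kappa_b$ if row $a$ and
column $b$ have the same label, and $\delta_{ab}=2E$ otherwise. We claim that
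\eqref{eq:pack} has value at least $2E$ exactly when the system is solvable.

A solution gives the blocks
\[
\begin{pmatrix}0&1-z_j&1-z_k\\ z_j&0&0\\ z_k&0&0\end{pmatrix}.
\]
Their total is $2E$. A row labelled $i$ has sum $\rho_a+z_i$ and a column labelled $i$ has
sum $\kappa_b-z_i$, so the array is feasible.

Conversely, scale a feasible array down to total $2E$. It vanishes in cells whose two
labels agree, and the constraint at such a cell reads
\begin{equation}\label{eq:same}
(r_a-\rho_a)+(c_b-\kappa_b)\ge0 .
\end{equation}
Over the diagonal cells the left sides sum to $4E-4E=0$. Hence
$c_a-\kappa_a=-(r_a-\rho_a)$ for all $a$. Now \eqref{eq:same} says that $r_a-\rho_a$
depends only on the label $i$ of $a$; call it $z_i$. It is nonnegative, because $i$ labels
a second row. In each block, the first column sum equals the total of the last two rows,
that is, $h-z_i=z_j+z_k$. This proves the claim. The reduction uses logarithmic space, so
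$\Bounds(\cD)$ is P-hard.

\subsubsection{Large primes}

Let $k=\lfloor(n-1)/5\rfloor$ and let $p$ be a prime with $n<p\le2^k$. Since $M$ is
symmetric, the dual of \eqref{eq:pack} minimises $\delta\cdot y+\beta\cdot y'$ over
$\Pi=\{(y,y')\ge0:My+y'\ge\one\}$. We construct a vertex of $\Pi$ with $p$ in a
denominator.

Fix $J\subseteq[k]$. Build an array $y^*$, starting from one zero column labelled $0$. For
each $j\in[k]$, add the following pieces, each on new rows and columns:
\begin{itemize}
\item a row labelled $j-1$ and two columns labelled $\bar\jmath$, with both entries
$2^{-j}$;
\item a row labelled $j$ and a column labelled $\bar\jmath$, with entry $2^{-j}$ (two such
pieces if $j\in J$);
\item a row labelled $\bar\jmath$ and a column labelled $j$, with entry $1-2^{-j}$.
\end{itemize}
This uses at most $5k+1\le n$ rows and columns; all other entries are zero. Each label
occurs on a row and on a column. In a cell whose labels agree, $y^*$ vanishes and the row
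and column sums add to $1$. As $J$ varies, the positive integer $R=2^k(|y^*|-1)$ runs
through $2^k$ consecutive values. Choose $J$ so that $p$ divides $R$.

Suppose that $y$ vanishes wherever $y^*$ does, and that $(My)_{ab}=1$ in all cells whose
labels agree. In those cells $r_a+c_b=h$, where $h:=|y|-1$. So rows with the same label
have equal sums, and so do columns. The row labelled $0$ has sum $h$, and induction on $j$
gives $y=hy^*$. Therefore $h=1/(|y^*|-1)$, and this $y$ does satisfy the equations. It
follows that $(y,(\one-My)^+)$ is determined by its tight constraints, so it is a vertex of
$\Pi$. One of its coordinates is $y_{ab}=2^{-k}h=1/R$.

This vertex is optimal for an open cone of costs $(\delta,\beta)$, and these costs are
positive because $\Pi$ is closed upwards. Take two small dyadic points of the cone that
differ only in $\delta_{ab}$, by $2^{-i}$. The two values of $U$ differ by $2^{-i}/R$, so
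$p$ divides the denominator of one of them. By Lemma~\ref{lem:pack}, it divides that of no
table entry. This proves (b).

\subsection{The NP-hardness proof}\label{sec:np}

Two confounded vertices with incomparable parent sets form an instrument or a Bell
configuration. Both are known sources of inequality constraints \cite{sachs26}, and
membership in correlation polytopes is NP-hard \cite{pitowsky}. Here we need more, because
the tables must be compatible whatever the answer is. We hide a graph colouring from the
tables, using the random recolouring of the zero-knowledge proof in \cite{gmw} together
with additive secret sharing.

Fix $q\ge3$ and let $H$ be a graph. Each vertex $u$ has two \emph{shares}
$\xi_{u1},\xi_{u2}\in\mathbb Z_q$, whose sum is its colour. The \emph{labels} are $s$, $t$
and the triples $(u,i,c)$, the last standing for the statement $\xi_{ui}\ne c$. The
\emph{clauses} are the following sets of labels:
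\begin{align*}
&\{(u,i,c),(u,i,c')\} &&\text{for }c\ne c',\\
&\{(u,1,a),(u,2,b),(u',1,c),(u',2,d),s,t\} &&\text{for each edge }uu'\text{ and }a+b=c+d.
\end{align*}
A \emph{selector system} has a random bit $Y^\lambda$ for each label, and for each clause
$w$ a random label $Z^w\in w$ whose bit is $1$. Its \emph{value} is $\Prob(Y^s=Y^t=0)$.

\begin{lemma}[Selectors]\label{lem:sel}
One can compute in polynomial time laws $\nu_{w\lambda}$ for all pairs $(Z^w,Y^\lambda)$,
with $Y^s$ and $Y^t$ fair, such that:
\begin{enumerate}[label=\textup{(\roman*)}]
\item some selector system with these laws has value $0$;
\item if $H$ is $q$-colourable, another has value $(q-1)/(2q)$;
\item if $H$ is not $q$-colourable, any bits with these marginals that almost surely have a
$1$ in every clause satisfy $\Prob(Y^s=Y^t=0)=0$.
\end{enumerate}
\end{lemma}

\begin{proof}
(i) Draw all shares independently and uniformly, and put
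$Y^{(u,i,c)}=\one\{\xi_{ui}\ne c\}$. Independently, let $Y^s$ be fair and $Y^t=1-Y^s$. An
edge clause \emph{escapes} if the ends of its edge have the same colour, and it then
selects whichever of $s,t$ has bit $1$. In every other case a clause selects its first
triple with bit $1$, which exists. This defines $\nu$. Each pair depends on at most five
shares, so $\nu$ is easy to compute.

(ii) Permute the colours of a proper colouring uniformly at random, and split each colour
independently into uniform shares with that sum. Independently, let $Y^s$ be fair, and
obtain $Y^t$ by flipping it with probability $1/q$. Now let the edge clauses escape when
$Y^s\ne Y^t$, and select as before. The value is $(q-1)/(2q)$.

We compare the laws of the pairs. In both systems any two shares are independent and
uniform, and $Y^s$ and $Y^t$ are each fair and independent of the shares. This settles the
two-element clauses. An edge clause escapes with probability $1/q$ in both systems. Given
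escape, $(Y^s,Y^t)$ is uniform on $\{(1,0),(0,1)\}$, and each single share is uniform and
independent of it. Given no escape, the four shares of the edge are uniform subject to
distinct colours, while any one other share, or either of $Y^s,Y^t$, is uniform and
independent of those four. So the laws agree.

(iii) Among the $q$ bits of a share at most one is $0$, and the expected number of zeros is
$1$. So exactly one is $0$, and it defines a value of that share. If $Y^s=Y^t=0$, the edge
clauses make the resulting colouring proper.
\end{proof}

Now let $Z\bi Y$ have incomparable parent sets. By acyclicity we may assume
$Y\notin\pa(Z)$. Take a switch $W\in\pa(Z)\setminus\pa(Y)$. If $Z\to Y$, put $X=Z$;
otherwise take a switch $X\in\pa(Y)\setminus\pa(Z)$. A selector system defines a model by
\[
F_Z(v)=Z^{v_W},\qquad F_Y(v)=Y^{v_X}.
\]
By \eqref{eq:star} its tables depend only on $\nu$. Take
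$\theta=\Prob(Y_{X=s}=0,\,Y_{X=t}=0)$.

In any compatible model, define $Z^w$ and $Y^\lambda$ as the responses at $W=w$ and at
$X=\lambda$, with all other parents at $0$. Then $Z^w\in w$. Applying \eqref{eq:star} at
$v_W=w$, $v_X=v_Z=\lambda$, with all other coordinates $0$, gives
$\Prob(Z^w=\lambda,Y^\lambda=0)=0$. So almost surely every clause contains a $1$. By
Lemma~\ref{lem:sel}, $L=0$ always, $U=0$ if $H$ is not $q$-colourable, and
$U\ge(q-1)/(2q)$ if it is. Exchanging the two values of $Y$ at $X=s$ turns $\theta$ into a
PNS. Taking $q\ge1/(2\varepsilon)$ proves (c), and with it Theorem~\ref{thm:main}.

\section{Unified results}\label{sec:unified}

We now allow any set of bidirected edges.

\begin{theorem}[Trichotomy]\label{thm:unified}
Let $\cD$ be any causal diagram.
\begin{enumerate}[label=\textup{(\alph*)}]
\item If $\cD$ is tame and has no v-structure, $\Bounds(\cD)$ is in NC.
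\item If $\cD$ is tame and has a v-structure, $\Bounds(\cD)$ is P-complete.
\item If $\cD$ is not tame, $\Bounds(\cD)$ is NP-hard.
\end{enumerate}
\end{theorem}

All three classes already occur on three vertices:
\begin{center}\small
\begin{tabular}{@{}llll@{}}
\toprule
design & directed edges & confounded pairs & class\\
\midrule
two successive treatments & $X\to X'\to Y$, $X\to Y$ & all & NC\\
trial with a mediator & $W\to Z\to Y$, $W\to Y$ & $Z\bi Y$ & NC\\
two simultaneous treatments & $X\to Y\leftarrow X'$ & all & P-complete\\
the same, one randomised & $W\to Y\leftarrow X$ & $X\bi Y$ & P-complete\\
the same, both randomised & $W\to Y\leftarrow W'$ & none & NP-hard\\
instrument & $W\to Z\to Y$ & $Z\bi Y$ & NP-hard\\
front door & $X\to Z\to Y$ & $X\bi Y$ & NP-hard\\
\bottomrule
\end{tabular}
\end{center}

\subsection{The NC proof}

The objective \eqref{eq:obj} is a weighted sum of conjunctions, so it is no longer enough
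to pass numbers up the tree of histories. We pass polytopes of bounded dimension. The next
lemma is a parametric form of the arrangement method for Minkowski sums \cite{gs}.

\begin{lemma}\label{lem:mink}
Fix $d$. From inequalities for polytopes $P_1,\dots,P_n\subseteq\mathbb R^d\times\mathbb
R^d$, one can compute in NC inequalities for $\{(t,q):q\in\sum_\ell P_\ell(t)\}$, where
$P_\ell(t)=\{q:(t,q)\in P_\ell\}$.
\end{lemma}

\begin{proof}
Fourier--Motzkin elimination gives the set $T$ of those $t$ for which all fibres are
nonempty. Each edge of a fibre is parallel to a line cut out by the linear $q$-parts of
$d-1$ inequalities. Take the hyperplanes orthogonal to all these lines and to the
coordinate axes. They divide $\mathbb R^d$ into pointed cones, on each of which every
support function $h_\ell(t,\lambda)=\max\{\lambda\cdot q:q\in P_\ell(t)\}$ is linear in
$\lambda$. So, for $t\in T$, a point $q$ lies in the sum exactly when
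$\lambda\cdot q\le\sum_\ell h_\ell(t,\lambda)$ for the polynomially many extreme rays
$\lambda$ of these cones.

Fix such a $\lambda$. By duality, $h_\ell(\cdot,\lambda)$ is on $T$ the minimum of
polynomially many affine functions, one for each dual feasible basis. Subdivide a box
containing $T$ by the hyperplanes on which two of these functions agree. At the barycentre
of every $d+1$ vertices of the subdivision, choose a minimising function for each $\ell$
and add the chosen functions. Each such sum dominates $\sum_\ell h_\ell$. Every
full-dimensional cell has a barycentre in its interior, so $\sum_\ell h_\ell$ is the
minimum of these sums. All steps are searches over subsets of bounded size, comparisons and
rational arithmetic.
\end{proof}

Let $\cD$ be tame with no v-structure. Discard the childless vertices outside $D$, which
enter only through $g$, and use the histories of Section~\ref{sec:closed}. If $W$ is not a
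dummy, it is $X_1$, and we give it a constant response when forming records. By
Lemma~\ref{lem:red}, the compatible laws of $F_D$ are exactly those under which the records
have their known laws $\pi$.

Give a full history \emph{grade} $0$ if its record refutes an atom that sets $W$. Otherwise
give it grade $1$ if its record refutes another atom, with $W$ set as in that history, and
grade $2$ if not. The grade of a shorter history is the least grade of its extensions. Then
$\phi\psi_w=1$ exactly when the empty history has grade at least $1$ and the history $(w)$
has grade $2$. (If $W$ is a dummy, read $(w)$ as the empty history.) Let $z(u,r,\sigma)$ be
the probability that $u$ has record $r$ and that its prefixes, $u$ included, have the
grades $\sigma$. By \eqref{eq:obj}, $\theta$ is a linear function of the values of $z$ at
full histories.

We now describe the possible arrays $z\ge0$. At a full history,
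$\sum_\sigma z(u,r,\sigma)=\pi(u,r)$, and $z$ vanishes unless $\sigma$ ends in the grade
that $r$ dictates. At any other history, let $\sigma$ end in $\kappa$ and put
\[
z^{e,i}_\ell=\sum_yz\big(u\ell,(r,e,y),(\sigma,i)\big),\quad
c_\ell=\sum_iz^{1,i}_\ell,\quad \beta_\ell=\sum_{i>\kappa}z^{1,i}_\ell,\quad
s_\ell=z^{0,\kappa}_\ell .
\]
The conditions, for every $\ell$, are
\begin{equation}\label{eq:local}
\begin{gathered}
\sum_{e,i}z^{e,i}_\ell=\sum_jc_j=z(u,r,\sigma),\qquad z^{e,i}_\ell=0\ \ (i<\kappa),\\
\sum_j\beta_j\le\sum_js_j,\qquad \beta_\ell+s_\ell\le\sum_js_j .
\end{gathered}
\end{equation}
The first line is clearly necessary. The second says $\mathrm{lo}(\beta,s)=0$. By
Theorem~\ref{thm:sl}, this is exactly the condition under which the events ``$u\ell$ has
grade above $\kappa$'' can have empty intersection. So it is necessary as well.

For sufficiency, draw the record and grade of the empty history from $z$ and work forwards.
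Given $(u,r,\sigma)$, draw $X(u)$ and those events with empty intersection. For each $\ell$,
draw the grade of $u\ell$ and then $Y(u\ell)$ from the conditional laws that $z$ prescribes,
given $\one\{X(u)=\ell\}$ and whether the $\ell$th event occurred. This reproduces $z$. The
drawn grades obey the minimum rule and are correct at full histories, so they are the true
grades.

Finally, fix $(u,r)$ and impose only the conditions at $(u,r)$ and its extensions. Let
$Q(u,r)$ be the set of possible pairs consisting of the vector $z(u,r,\cdot)$ and the
contribution of those extensions to $\theta$. It is a polytope in dimension at most
$3^{m+1}+1$, and it is explicit for full $u$. For other $u$, first add the polytopes
$Q(u\ell,(r,e,y))$ over $y$ by Lemma~\ref{lem:mink}. Let $q_\ell$ list $c_\ell$,
$\beta_\ell$ and $s_\ell$ for all $\sigma$, together with the contribution of $u\ell$ to
$\theta$. In \eqref{eq:local}, different $\ell$ interact only through $t=\sum_\ell q_\ell$.
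Treat $t$ as a parameter in $[0,N]^d$, where $d$ is its dimension. The conditions on $\ell$
then define a polytope $P_\ell$ of pairs $(t,q_\ell)$, and $Q(u,r)$ is a projection of
$\{t:t\in\sum_\ell P_\ell(t)\}$. Each level thus needs Lemma~\ref{lem:mink} twice and
boundedly many eliminations. There are $m$ levels. Adding the extreme contributions of the
polytopes $Q(\varnothing,r)$ over $r$ gives $L$ and $U$. This proves (a).

\subsection{The P-completeness proof}

Lemma~\ref{lem:red} gives membership in P. If both parents of the v-structure lie in $D$,
Section~\ref{sec:collider} applies by (T1). Otherwise the v-structure is
$W\to Y\leftarrow X$, where $X$ is a root in $D$.

Take a three-term system in $m$ unknowns. It is solvable exactly when some
$\xi=(z,z')\in[0,1]^{2m}$ of total $m$ satisfies $z_i+z'_i\ge1$ for all $i$, and
\[
z_i+z_j+z_k\ge h,\qquad z'_i+z'_j+z'_k\ge3-h
\]
for every equation. Write these inequalities as $\xi(K_w)\ge h_w$ for $w\in[n]$, with
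$K_w\subseteq[2m]$. Let $W$ and $X$ be uniform on $[n]$ and $[2m]$, each with an extra value
$0$ that it never takes. Let $Y_{wx}=0$ for $x\ne0$, and let $\Prob(Y_{00}=1)=\frac12$ and
$\Prob(Y_{w0}=1)=h_w/(2m)$. By \eqref{eq:star}, the tables fix only the marginals of these
bits. Take the atoms $Y_{W=0,X=0}=1$ and $Y_{X=0}=1$, with $G=\{X\in K_W\}$. Put
$\xi_x=2m\,\Prob(Y_{00}=1,X=x)$. Then
\[
\theta=\frac1n\sum_w\Prob(Y_{00}=Y_{w0}=1,\ X\in K_w)\le\frac1{2mn}\sum_w\min\{\xi(K_w),h_w\}.
\]
Every $\xi\in[0,1]^{2m}$ of total $m$ can occur, and equality is attained by choosing each
$Y_{w0}$ separately. So $U=\sum_wh_w/(2mn)$ exactly when the system is solvable. This
proves (b).

\subsection{The remaining hard diagrams}

\begin{lemma}[Hard patterns]\label{lem:hard}
$\Bounds(\cD)$ is NP-hard if $\cD$ contains one of the following:
\begin{enumerate}[label=\textup{(H\arabic*)}]
\item confounded vertices with incomparable parent sets;
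\item a non-root $Z$ with a child $Y$ that is not confounded with it;
\item two non-roots $Y,Y'$ with no edge of either kind between them;
\item a vertex $Y$ with two root parents $W,W'$, neither confounded with $Y$.
\end{enumerate}
The same holds if $Y$ is a non-root, $Z\bi Y$, $W$ is a root not confounded with $Y$, and
one of the following is true:
\begin{enumerate}[label=\textup{(H\arabic*)},start=5]
\item $\pa(Y)\subseteq\pa(Z)$, $W\notin\pa(Y)$, and $W\to Z$ or $W\bi Z$;
\item $\pa(Z)\subsetneq\pa(Y)$, $W\notin\pa(Z)$, and $W\bi Z$;
\item $W\in\pa(Y)\cap\pa(Z)$ and $W\bi Z$.
\end{enumerate}
\end{lemma}

\begin{proof}
We use two familiar sources of hardness for problems with fixed marginals
\cite{pitowsky,haus}. First, let $H$ be a graph on $[n]$ with edge set $E$. Over all
couplings of fair bits $B_j$,
\begin{equation}\label{eq:cut}
\min\sum_{ij\in E}\Prob(B_i=B_j=1)=\tfrac12\big(|E|-\mathrm{maxcut}(H)\big).
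\end{equation}
Indeed, each term equals $\frac12\Prob(B_i=B_j)$, and a random side of a maximum cut attains
the minimum. Second, we write a Partition instance as weights $p_1,\dots,p_n\le\frac12$
with sum $1$, all multiples of $\eta=1/(2A)$ for an integer $A$. A solution is a set $J$
with $p(J)=\frac12$. If there is none, $|p(J)-\frac12|\ge\eta$ for every $J$.

\emph{(H1).} The proof in Section~\ref{sec:np} used no bidirected edge other than
$Z\bi Y$.

\emph{(H2).} Take a switch $X\in\pa(Z)$. At $X=j\in[n]$, let $Z$ be $0$ or $j$ with equal
probability. Let the bit $Y$ be $1$ at $Z=0$, and be $0$ with probability $2p_j$ at $Z=j$.
The two responses are independent, so these marginals fix the tables. Take the atoms
$Y_{X=j}=1$ for $j\in[n]$. In any compatible model, $J=\{j:Z_{X=j}=j\}$ is independent of
the events $E_j=\{Y_{X=j,Z=j}=0\}$, and $S$ fails exactly on $\bigcup_{j\in J}E_j$. Since
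$\E\,p(J)=\frac12$, the union bound gives
\[
\theta\ge\E\,(1-2p(J))^+=\E\,\big|p(J)-\tfrac12\big|.
\]
So $L\ge\eta$ if there is no solution. Given a solution, let $J$ be it or its complement
with equal probability, and let the events $E_j$ indexed by each half partition the space.
Then $\theta=0$.

\emph{(H3).} Take a bipartite graph with edges $E\subseteq[n]\times[n]$ and an integer
$k\le n$. Take switches $X\in\pa(Y)$ and $X'\in\pa(Y')$, possibly equal. Let $Y$ be uniform
on $[n]$ at $X=0$, and be $1$ with probability $k/n$ and $2$ otherwise at $X=1$. Define $Y'$
likewise from $X'$. Take the atoms that $Y=1$ and that $Y'=1$ when both switches are set
to $1$, with $G=\{(Y,Y')\in E\}$. Let $\xi_i$ be the probability that the first atom holds
and $Y=i$, and define $\xi'_j$ likewise. By independence,
$\theta=\sum_{(i,j)\in E}\xi_i\xi'_j$. The two vectors range freely over the points of
$[0,1/n]^n$ with sum $k/n$. A bilinear function is maximised at a pair of vertices, so
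$n^2U$ is the largest number of edges between two $k$-sets. It equals $k^2$ exactly when the
graph contains $K_{k,k}$.

\emph{(H4).} Let $W,W'$ be independent and uniform on $[n]$. Let the response of $Y$ be a
fair bit $B_j$ at $(j,j)$, and $1$ off the diagonal. The tables do not depend on the
coupling of the bits. Take the atoms $Y_{W=j}=1$ and $Y_{W'=j}=1$ for all $j$, and let $G$
say that $WW'$ is an edge of $H$. In any compatible model, $S=\{B_W=B_{W'}=1\}$ and the bits
are independent of $(W,W')$. So $L$ is $2/n^2$ times \eqref{eq:cut}.

\emph{(H5).} Take a switch $X\in\pa(Y)$, and let $W$ be a uniform edge of $H$. At $X=j$,
let $Y$ be a fair bit $B_j$, and let $Z$ be $B_j$ if $j\in W$ and $1$ otherwise. Here $Z$
reads $B_j$ from the latent it shares with $Y$, and it reads $W$ either as a parent or from
a shared latent. Each $v$ in \eqref{eq:star} involves at most one bit, so the tables do not
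depend on the coupling. Take the atoms $Z_{X=j}=1$ for all $j$. In any compatible model the
bits $B_j:=Y_{X=j}$ are jointly independent of $W$, because $Z,W\notin\pa(Y)$. The tables
force $S$ to be the event that both ends of $W$ have bit $1$. So $L$ is $1/|E|$ times
\eqref{eq:cut}.

\emph{(H6).} Put $X=Z$ if $Z\to Y$. Otherwise take $X\in\pa(Y)\setminus\pa(Z)$, and make it
a switch unless $X=W$. Given a selector system, let $W$ be an independent uniform clause,
$F_Z=Z^W$ and $F_Y(v)=Y^{v_X}$. The domain of $W$ also contains $0$ and the labels, with
probability zero. The tables depend only on $\nu$. In any compatible model, let $Y^\lambda$
be the response at $X=\lambda$ with all other parents set to $0$, and take the atoms
$Y^s=0$ and $Y^t=0$. All parents of $Z$ are idle, so \eqref{eq:star} gives
$\Prob(Z=\lambda,Y^\lambda=0)=0$. Also $Z\in W$ almost surely. Thus clause $w$ contains a
$1$ on the event $W=w$. As $W$ is independent of $F_Y$, it does so almost surely.
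Lemma~\ref{lem:sel} gives the same gap as in Section~\ref{sec:np}.

\emph{(H7).} Let $W$ have law $p$. At the argument $W=j$, let $Y$ respond with a fair bit
$B_j$ independent of $W$, and let $Z$ respond with a bit $C_j$. Let $C_j=B_j$ when the
natural value of $W$ is $j$. Otherwise obtain $C_j$ by flipping $B_j$ with probability
$1/(2-2p_j)$. Then $Z=Y$ in the observational table, and $\Prob(C_j=B_j=1)=\frac14$. Take
the atoms $Z_{W=j}=1$ for all $j$.

Given a solution, let $J$ be it or its complement with equal probability, and put
$B_j=\one\{j\in J\}$ and $C_j=B_W$ for all $j$. The law of $(\one\{W=j\},B_j,C_j)$ is
unchanged, so this model is compatible. It has $\theta=\frac12$.

In any compatible model, let $B_j$ be the response of $Y$ at $W=j$, $Z=1$ and zeros
elsewhere, and put $J=\{j:B_j=1\}$. The tables give $S\subseteq\{W\in J\}$ almost surely,
and $\Prob(S,j\in J)\le\frac14$. Since $J$ is independent of $W$, we have
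$\Prob(W\in J)=\E\,p(J)=\frac12$. Therefore
$\Prob(W\in J,\ j\in J)\le\frac14+(\frac12-\theta)$. Averaging over $j$ with weights $p_j$
gives
\[
\tfrac12-\theta\ \ge\ \E\,p(J)^2-\tfrac14\ =\ \E\big(p(J)-\tfrac12\big)^2 .
\]
So $U\le\frac12-\eta^2$ if there is no solution.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:unified}(c)]
We show that a diagram with none of (H1)--(H7) is tame. If all vertices are roots, this is
clear. Otherwise, by (H2) and (H3), the non-roots are pairwise confounded, so they lie in
one district $D$. By (H1) the diagram is nested.

Suppose that (T1) fails at the non-root $Y$. A shortest bidirected path gives
$Y\bi Z\bi W$ with $W\ne Y$ not confounded with $Y$, so $W$ is a root. If
$W\in\pa(Y)\cap\pa(Z)$, we have (H7). If not, $W$ is missing from the smaller of these two
parent sets, and we have (H5) or (H6). So (T1) holds.

The vertices outside $D$ are roots, and none is confounded with a non-root. Suppose that
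one of them is a parent of $Z$ but not of another non-root $Y$. Then
$\pa(Y)\subseteq\pa(Z)$ by nestedness, which gives (H5). So each of them is childless or a
parent of every non-root. Two of the latter kind would give (H4). So (T2) holds.
\end{proof}

\section{Conclusion}

We have classified the computation of sharp bounds on PoCs in every causal diagram. Unless
$\mathrm P=\mathrm{NP}$, it is efficient exactly in the tame diagrams. Among these, a single
v-structure separates fast parallel evaluation from the full difficulty of linear
programming. Under unrestricted confounding, the formula of Shu and Li extends to treatments
given one after another, and it has no counterpart of the same kind for two treatments
given together.

The hardness results concern the worst case over all PoCs and all compatible tables,
including tables with zeros. Particular queries can be easy in a hard diagram, and the two
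reductions from Partition do not exclude approximation schemes. Classifying additive
approximation, and queries with a bounded number of atoms, remains open.

\begin{thebibliography}{99}\small
\bibitem{balke} A. Balke and J. Pearl. Bounds on treatment effects from studies with
imperfect compliance. \emph{J. Amer. Statist. Assoc.} 92, 1997.
\bibitem{bellot} A. Bellot. A graphical criterion for linear causal bounds.
arXiv:2611.33950, 2026.
\bibitem{boushehrian} A. Boushehrian, M. R. Badri, S. Akbari and N. Kiyavash. Fundamental
limits and optimal methods for sharp analytical causal bounds in instrumental variable
models. arXiv:2604.12802, 2026.
\bibitem{deloera} J. A. De Loera and S. Onn. All linear and integer programs are slim 3-way
transportation programs. \emph{SIAM J. Optim.} 17, 2006.
\bibitem{fishburn} P. C. Fishburn. Intransitive indifference with unequal indifference
intervals. \emph{J. Math. Psychol.} 7, 1970.
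\bibitem{gj} M. R. Garey and D. S. Johnson. \emph{Computers and Intractability}. Freeman,
1979.
\bibitem{gmw} O. Goldreich, S. Micali and A. Wigderson. Proofs that yield nothing but their
validity. \emph{J. ACM} 38, 1991.
\bibitem{gs} P. Gritzmann and B. Sturmfels. Minkowski addition of polytopes. \emph{SIAM J.
Discrete Math.} 6, 1993.
\bibitem{haus} U.-U. Haus. Bounding stochastic dependence, joint mixability of matrices,
and multidimensional bottleneck assignment problems. \emph{Oper. Res. Lett.} 43, 2015.
\bibitem{kang} C. Kang and J. Tian. Inequality constraints in causal models with hidden
variables. \emph{UAI}, 2006.
\bibitem{ladner} R. E. Ladner. The circuit value problem is log space complete for P.
\emph{SIGACT News} 7, 1975.
\bibitem{lipearl} A. Li and J. Pearl. Probabilities of causation with nonbinary treatment
and effect. \emph{AAAI}, 2024.
\bibitem{martin} R. K. Martin, R. L. Rardin and B. A. Campbell. Polyhedral characterization
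of discrete dynamic programming. \emph{Oper. Res.} 38, 1990.
\bibitem{pearl} J. Pearl. Probabilities of causation: three counterfactual interpretations
and their identification. \emph{Synthese} 121, 1999.
\bibitem{pitowsky} I. Pitowsky. Correlation polytopes: their geometry and complexity.
\emph{Math. Program.} 50, 1991.
\bibitem{rossetto} E. Rossetto and A. Antonucci. Partial identification under causal orders
by linear programming. arXiv:2608.24427, 2026.
\bibitem{sachs26} M. C. Sachs, E. E. Gabriel, R. J. Evans and A. Sj\"olander. Deriving
complete constraints in hidden variable models. arXiv:2601.11242, 2026.
\bibitem{sachs} M. C. Sachs, G. Jonzon, A. Sj\"olander and E. E. Gabriel. A general method
for deriving tight symbolic bounds on causal effects. \emph{J. Comput. Graph. Statist.} 32,
2023.
\bibitem{shridharan} M. Shridharan and G. Iyengar. Scalable computation of causal bounds.
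\emph{J. Mach. Learn. Res.} 24, 2023.
\bibitem{sll} X. Shu, Z. Lei and A. Li. General probabilities of causation with causal
knowledge. arXiv:2608.12657, 2026.
\bibitem{shuli} X. Shu and A. Li. Unified sharp bounds on probabilities of causation.
arXiv:2610.27398, 2026.
\bibitem{swl} X. Shu, S. Wang and A. Li. Identification of probabilities of causation: from
recursive to closed-form bounds. arXiv:2505.15274.
\bibitem{tian} J. Tian and J. Pearl. Probabilities of causation: bounds and identification.
\emph{Ann. Math. Artif. Intell.} 28, 2000.
\bibitem{vorobev} N. N. Vorob'ev. Consistent families of measures and their extensions.
\emph{Theory Probab. Appl.} 7, 1962.
\bibitem{zaffalon} M. Zaffalon, A. Antonucci, R. Caba\~nas, D. Huber and D. Azzimonti.
Efficient computation of counterfactual bounds. arXiv:2307.08304, 2023.
\bibitem{zhang} J. Zhang, J. Tian and E. Bareinboim. Partial counterfactual identification
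from observational and experimental data. \emph{ICML}, 2022.
\end{thebibliography}

\end{document}
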